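\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,fullpage,dsfont,hyperref}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\dfn}{\triangleq}
\newcommand{\Expt}{\mathds{E}}
\newcommand{\indfunc}[1]{\mathds{1}_{\left(#1\right)}}
\newcommand{\QOVA}{Q^{\mathrm{OVA}}}

\begin{document}
\title{A Short Proof of the One vs.~All Regret Bound Under Log-Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one vs.~all (OVA) classifier assigns probabilities to $K$ classes by normalizing the outputs of $K$ binary classifiers. Ben-Yishai and Ordentlich proved that its log-loss regret never exceeds the sum of the $K$ binary regrets. We prove this theorem, in full generality, by a three-line calculation that uses only $\log t\leq t-1$. The calculation also identifies the case of equality, and does not involve the number of classes.
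\end{abstract}

\section{Introduction}
A classification problem with many classes is often solved by breaking it into binary problems and combining their solutions \cite{dietterich,allwein,rifkin}. When the required output is a probability for each class, a natural measure of quality is the logarithmic loss (log-loss). The amount by which this loss exceeds that of the true class probabilities is called the \emph{regret}. One would like a guarantee that small regrets in the binary problems lead to a small regret in the original one.

Ben-Yishai and Ordentlich \cite{bo} gave such a guarantee for the one vs.~all (OVA) method, in which the probability of each class is estimated separately and the estimates are then divided by their sum. Their theorem \cite[Theorem~1]{bo} bounds the multiclass regret by the sum of the binary regrets. Their proof, which is the only earlier one we know, splits the difference between the two sides into two parts by adding and subtracting an auxiliary term. One part is handled by the log-sum inequality, and the other is rearranged into a multiple of a binary divergence.

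Our contribution is a proof that needs none of these steps (Theorem~\ref{thm:ova}). We bound the contribution of the negative label to each binary regret by a linear function. The linear functions add up to $s-1$, where $s$ is the sum of the estimates, whereas normalization costs only $\log s$. The two estimates involved are familiar from Chernoff bounds \cite{mulzer} and from unnormalized statistical models \cite{barthelme,senetaire}. What we add is the observation that together they give the OVA theorem.

The other theorem of \cite{bo} is an identity for the regret of hierarchical classifiers. A direct proof of it is already available in the literature on rooted trees with probabilities \cite{rueppel,bocherer}. We include that proof for completeness and claim no novelty for it (Theorem~\ref{thm:tree}).

Section~\ref{sec:formul} sets the notation. Section~\ref{sec:ova} proves the OVA theorem and its corollaries, Section~\ref{sec:tree} treats hierarchical classifiers, and Section~\ref{sec:concl} concludes.

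\section{Problem Formulation\label{sec:formul}}
Let the class label $Y$ have distribution $P$ on $\mathcal{Y}=\{0,\ldots,K-1\}$, and write $p_i=P(i)$. Sums over $i$ range over $\mathcal{Y}$. Logarithms are natural, with the usual conventions $0\log\frac{0}{b}=0$ for $b\geq0$ and $a\log\frac{a}{0}=+\infty$ for $a>0$. A probability assignment $Q$ on $\mathcal{Y}$ incurs the log-loss $\Expt\log\frac{1}{Q(Y)}$, so its regret is the Kullback-Leibler divergence
\begin{align*}
R(P,Q)\dfn\sum_i p_i\log\frac{p_i}{Q(i)}.
\end{align*}
For a binary label with success probability $p$, estimated by $q$, the regret is
\begin{align}\label{eq:r}
r(p,q)\dfn p\log\frac{p}{q}+(1-p)\log\frac{1-p}{1-q}.
\end{align}

When an observation $X\sim P_X$ is available, both the true and the estimated probabilities are functions of its value, and the regrets are averaged:
\begin{align*}
R(P_{Y|X},Q_{Y|X}\mid P_X)&\dfn\Expt_{x\sim P_X}R(P_{Y|X=x},Q_{Y|X=x}),\\
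r(p_{|X},q_{|X}\mid P_X)&\dfn\Expt_{x\sim P_X}\,r(p_{|X=x},q_{|X=x}).
\end{align*}

Our only tool is $\log t\leq t-1$ for $t>0$, which is strict unless $t=1$. We also use it in the form
\begin{align}\label{eq:tangent}
a\log\frac{a}{b}\geq a-b,\qquad a,b\geq0,
\end{align}
which is strict unless $a=b$. (For $a,b>0$, take $t=b/a$ and multiply by $-a$. If $a$ or $b$ is zero, use the conventions above.)

\section{One vs.~all (OVA)\label{sec:ova}}
We first treat the case without an observation. The $i$th binary classifier supplies an estimate $q_i$ of the probability $p_i$ of the event $\{Y=i\}$.

\begin{definition}[One vs.~all]\label{def:ova}
For $q_0,\ldots,q_{K-1}\in[0,1]$ with $s\dfn\sum_i q_i>0$, the OVA probability assignment is $\QOVA(i)\dfn q_i/s$.
\end{definition}

\begin{theorem}[OVA regret {\cite[Theorem~1]{bo}}]\label{thm:ova}
For every $P$ and all estimates as in Definition~\ref{def:ova},
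\begin{align}\label{eq:main}
R(P,\QOVA)\leq\sum_i r(p_i,q_i).
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:tangent}, the second term of $r(p_i,q_i)$ in \eqref{eq:r} is at least $(1-p_i)-(1-q_i)=q_i-p_i$. These lower bounds add up to $s-1$. Hence
\begin{align}
\sum_i r(p_i,q_i)
&\geq\sum_i p_i\log\frac{p_i}{q_i}+(s-1)\label{eq:first}\\
&\geq\sum_i p_i\log\frac{p_i}{q_i}+\log s\label{eq:second}\\
&=\sum_i p_i\log\frac{p_i}{q_i/s}=R(P,\QOVA),\nonumber
\end{align}
where \eqref{eq:second} is $\log s\leq s-1$, and the last line uses $\sum_i p_i=1$.
\end{proof}

Every term above lies in $(-\infty,+\infty]$ and no infinite quantity is subtracted, so the proof covers probabilities and estimates equal to $0$ or $1$ as it stands.

The right-hand side of \eqref{eq:first} is the generalized Kullback-Leibler divergence, or $I$-divergence, between the non-negative vectors $(p_i)$ and $(q_i)$; see \cite{csiszar}. Termwise, \eqref{eq:first} is the estimate that takes the relative entropy form of the Chernoff bound to its multiplicative form (see, e.g., \cite{mulzer}). Step \eqref{eq:second} is the known fact that normalizing the second argument cannot increase the $I$-divergence when the first is a probability vector \cite[Appendix~D]{senetaire}; see also \cite{barthelme}.

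For comparison, the proof in \cite{bo} inserts the term $(K-1)\log\frac{K-1}{K-s}$ in order to bound the $K$ negative-label terms jointly by the log-sum inequality. It must then compare this term with $\log s$, which it does by rewriting their difference as $K\,r(1/K,s/K)$. Bounding the terms one at a time removes the auxiliary term, and with it both of these steps.

The next corollary shows that \eqref{eq:main} is strict except in trivial cases, although its constant is the best possible.

\begin{corollary}[Tightness]
If the right-hand side of \eqref{eq:main} is finite, then equality holds if and only if $q_i=p_i$ for all $i$. For every $K\geq2$, the theorem becomes false if the right-hand side is multiplied by a constant smaller than one.
\end{corollary}

\begin{proof}
Equality in \eqref{eq:first} with finite terms forces equality in each use of \eqref{eq:tangent}, that is, $1-p_i=1-q_i$ for all $i$. Conversely, in that case both sides of \eqref{eq:main} vanish. For the second claim take $P=(1,0,\ldots,0)$ and $(q_i)=(1,\varepsilon,0,\ldots,0)$ with $0<\varepsilon<1$. The left- and right-hand sides of \eqref{eq:main} are $\log(1+\varepsilon)$ and $-\log(1-\varepsilon)$, and their ratio tends to one as $\varepsilon\to0$.
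\end{proof}

We now restore the observation. Let $p_{i|X=x}=\Pr(Y=i\mid X=x)$, and suppose that the estimates $q_{i|X=x}$ satisfy Definition~\ref{def:ova} for each $x$.

\begin{corollary}[OVA conditional regret {\cite[Corollary~1]{bo}}]
\begin{align*}
R(P_{Y|X},\QOVA_{Y|X}\mid P_X)\leq\sum_i r(p_{i|X},q_{i|X}\mid P_X).
\end{align*}
\end{corollary}

\begin{proof}
As in \cite{bo}, apply Theorem~\ref{thm:ova} at each $x$ and average over $P_X$. The regrets are non-negative by \eqref{eq:tangent}, so all the averages are well defined.
\end{proof}

\section{Hierarchical Classification\label{sec:tree}}
Fix a rooted tree whose leaves are the $K$ classes and whose internal nodes $j=0,\ldots,K-2$ each have two branches, labeled $0$ and $1$. Let $S_j^0$ and $S_j^1$ be the sets of classes below the two branches of node $j$, and let $S_j=S_j^0\cup S_j^1$. The binary classifier at node $j$ supplies an estimate $q_{S_j}\in[0,1]$ of $p_{S_j}\dfn\Pr(Y\in S_j^1\mid Y\in S_j)$. The hierarchical classifier multiplies the estimates along the path from the root to each class:
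\begin{align}\label{eq:path}
Q(y)\dfn\prod_{j:\,y\in S_j^1}q_{S_j}\prod_{j:\,y\in S_j^0}(1-q_{S_j}).
\end{align}

\begin{theorem}[Hierarchical tree regret {\cite[Theorem~2]{bo}, \cite[Table~I]{bocherer}}]\label{thm:tree}
With the nodes for which $\Pr(Y\in S_j)=0$ omitted from the sum,
\begin{align*}
R(P,Q)=\sum_{j=0}^{K-2}\Pr(Y\in S_j)\,r(p_{S_j},q_{S_j}).
\end{align*}
\end{theorem}

\begin{proof}
If $P(y)>0$, the true branch probabilities along the path to $y$ telescope, so $P(y)$ is given by \eqref{eq:path} with $p_{S_j}$ in place of $q_{S_j}$. Thus, with probability one,
\begin{align*}
\log\frac{P(Y)}{Q(Y)}=\sum_{j=0}^{K-2}\left(\indfunc{Y\in S_j^1}\log\frac{p_{S_j}}{q_{S_j}}+\indfunc{Y\in S_j^0}\log\frac{1-p_{S_j}}{1-q_{S_j}}\right),
\end{align*}
where terms with a zero indicator are dropped and the others lie in $(-\infty,+\infty]$. The two indicators have expectations $\Pr(Y\in S_j)\,p_{S_j}$ and $\Pr(Y\in S_j)(1-p_{S_j})$, so taking expectations gives the claim.
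\end{proof}

This identity is the binary case of the Leaf Divergence Lemma of B\"ocherer and Amjad \cite{bocherer}. The proof above is theirs, with the leaf-average node-sum interchange of Rueppel and Massey \cite{rueppel} written out.

\section{Concluding Remarks\label{sec:concl}}
We have derived the OVA regret bound from two uses of $\log t\leq t-1$: the negative labels contribute at least $s-1$ to the binary regrets, and normalization adds at most $s-1$ to the multiclass regret.

The number of classes plays no part in the argument. The same three lines therefore prove Theorem~\ref{thm:ova} for countably many classes whenever $0<s<\infty$. The series involved are well defined because \eqref{eq:tangent} gives $p_i\log(p_i/q_i)\geq-q_i$, which makes their negative parts summable.

\end{document}
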